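\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\vAJ}{\sigma^2_{\mathrm{AJ}}}
\newcommand{\veff}{\sigma^2_{\mathrm{eff}}}

\title{A two-thirds law for the efficiency gap of the\\ Aalen--Johansen estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under independent censoring, the asymptotic variance of the Aalen--Johansen
estimator of an occupation probability at time $t$ exceeds the efficiency
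bound by $A+B$, where $A$ comes from ignoring the history and $B$ from the
error of a Markov prediction. Mao (2026) found this decomposition and proposed
an augmentation by centred history scores, which acts on $A$ alone. We
determine how large $B$ can be for a given $A$. Suppose that the censoring
hazard is continuous and positive, the total transition intensity is at most
$\lambda$, and the expected number of transitions is at most $\nu$. Then
$B^3\le9\nu w(t)(\lambda\tau A)^2$ for any finite number of states, where
$w(t)$ and $\tau$ depend only on $t$ and the censoring distribution. The
constant $9$ is best possible under exponential censoring. The exponent is
attained in a semi-Markov illness--death model, in which even the best centred
score closes an arbitrarily small fraction of the gap. With a second
inequality, free of $\nu$, we obtain the worst case up to constants for
$1\le\nu\le\lambda t/4$. A correction that uses only the current state removes
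$B$.
\end{abstract}

\section{Background}\label{sec:background}
Let $Y(s)\in\{0,\ldots,K\}$ be a right-continuous multistate process, with
history $\mathcal H(s)=\sigma\{Y(u):u\le s\}$ and occupation probabilities
$p_j(s)=\pr\{Y(s)=j\}$. Fix a state $k$ and a time $t>0$. The target is
$p=p_k(t)$, the mean of $Z=I\{Y(t)=k\}$. The estimator $\widehat p$ of
\citet{aalen1978} was designed for Markov processes, but independent censoring
is enough for its consistency \citep{datta2001,glidden2002}.

Its efficiency depends on three predictions of $Z$ at time $s$:
\begin{equation}\label{eq:three}
 Q(s)=E\{Z\mid\mathcal H(s)\},\qquad q(s)=E\{Z\mid Y(s)\},\qquad
 P(s)=P_{Y(s),k}(s,t).
\end{equation}
Here $P_{jk}(s,t)$ is a transition probability of the Markov surrogate, the
Markov process whose rates out of each state are the true intensities averaged
over the occupants of that state. An efficient estimator augments inverse
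probability of censoring weighting by $Q$ \citep{vdl2003,maltzahn2026}.
\citet{mao2026} showed that $\widehat p$ is exactly such an augmented estimator,
with an estimate of $P$ in place of $Q$. For Markov processes the three
predictions agree and $\widehat p$ is efficient; see also \citet{mukhin2026}.
In general, Proposition~4 of \citet{mao2026} gives the difference between its
asymptotic variance and the efficiency bound as
\begin{equation}\label{eq:gap}
 \vAJ-\veff=
 \underbrace{\int_0^tE\{Q(s)-q(s)\}^2\dd w(s)}_{\text{History term, }A}
 +\underbrace{\int_0^tE\{q(s)-P(s)\}^2\dd w(s)}_{\text{Markov error, }B},
\end{equation}
where $w=1/G-1$ and $G$ is the censoring survival function.

The same paper improves on $\widehat p$ by a least-squares augmentation with a
history score that is centred within each state. As noted there, this reduces
$A$ and leaves $B$ unchanged. How far the method can be taken, with better or
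more numerous scores, therefore depends on the relative sizes of the two terms.
They cannot be unrelated, because $P(s)$ differs from $q(s)$ only if history
matters at some later time. We know of no quantitative comparison between them.

The closest results concern temporal-difference learning, where $P$ corresponds
to a projected fixed point and $q$ to the best approximation of the value
function. For discounted problems in discrete time, \citet{tsitsiklis1997}
bound the error of the former by a multiple of the error of the latter, and
\citet{mou2023} and \citet{amortila2023} study the optimal multiple. The
multiple diverges as the time step shrinks. \citet{mou2024} recover a bounded
one for diffusions by using ellipticity, which has no counterpart in our
setting.

We show that for jump processes with bounded intensities no linear bound holds,
and we find what replaces it. First, a short-lived excess hazard after a
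transition makes $A/B$ arbitrarily small. Second, $B$ is nevertheless at most an
explicit multiple of $A^{2/3}$, with a constant that is sharp under exponential
censoring. Third, when many transitions are allowed, the worst case changes to a
square-root law, and we give matching examples in both regimes. A final section
shows that the whole of $B$ can be recovered by dropping the within-state
centring.

\section{The limits of centred augmentation}
\subsection{Observed data and influence functions}
Throughout, the censoring time $C$ is independent of $Y$, and its hazard
$\lambda_C$ is continuous and positive on $[0,t]$. Thus $w(0)=0$ and
$w'=\lambda_C/G$. Let
\[
 \tau=\max_{0\le s\le t}\frac{w(s)}{w'(s)}
     =\max_{0\le s\le t}\frac{1-G(s)}{\lambda_C(s)} .
\]
If $\lambda_C$ is nondecreasing, then $\tau\le t$. For exponential censoring the
maximum is attained at $s=t$.

\begin{definition}
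For $\lambda,\nu>0$, let $\cP(\lambda,\nu)$ be the class of processes, on any
finite state space, such that
\begin{itemize}
\item[(i)] the process $N_l$ counting entries into state $l$ has a predictable
intensity $\alpha_l(s)$ with respect to $\mathcal H$, and
$\alpha(s)=\sum_l\alpha_l(s)\le\lambda$ on $[0,t]$;
\item[(ii)] the expected number of transitions in $(0,t]$ is at most $\nu$.
\end{itemize}
\end{definition}
The intensities may depend on the history in any way. Given (i), condition (ii)
always holds with $\nu=\lambda t$, and it holds with $\nu=K$ if no state can be
revisited.

Let $D$ be the time of absorption, possibly infinite. We observe $n$ independent
subjects, each up to $X=C\wedge D$. The censoring martingale is
$M^C(s)=I(C\le s,\,C<D)-\int_0^sI(X\ge u)\lambda_C(u)\dd u$. For a bounded
predictable prediction $m(s)$ that equals $Z$ after absorption, put
\begin{equation}\label{eq:phi}
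\begin{split}
 \phi_m&=\frac{I(C\ge D\wedge t)Z}{G(D\wedge t)}-p
          +\int_0^t\frac{m(s)}{G(s)}\dd M^C(s)\\
       &=Z-p-\int_0^t\frac{Z-m(s)}{G(s)}\dd M^C(s).
\end{split}
\end{equation}
In these integrals, the predictions \eqref{eq:three} are evaluated at the state
and history just before $s$; at a fixed $s$ this almost surely makes no
difference. The Aalen--Johansen estimator is asymptotically linear with
influence function $\phi_P$ \citep[Proposition~2]{mao2026}, and the efficient
influence function is $\phi_Q$ \citep{maltzahn2026}. Since $M^C$ remains a
martingale given the path of $Y$,
\[
 \var(\phi_m)=p(1-p)+\int_0^tE\{Z-m(s)\}^2\dd w(s).
\]
Write
\[
 A_s=E\{Q(s)-q(s)\}^2,\qquad B_s=E\{q(s)-P(s)\}^2,\qquad V_s=E\{Z-Q(s)\}^2,
\]
and let $A$, $B$ and $V$ be their integrals over $[0,t]$ with respect to $w$.
Then $\veff=p(1-p)+V$.

Call $e(s)$ a \emph{centred score} if it is bounded and predictable, vanishes
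after absorption, and satisfies $E\{e(s)\mid Y(s-)\}=0$. Under the regularity
conditions of \citet[Appendix~D]{mao2026}, the least-squares augmented estimator
has influence function $\phi_{P+e}$ for a centred score $e$, which here includes
the limiting slope. The three terms in $Z-P-e=(Z-Q)+(q-P)+(Q-q-e)$ are
orthogonal, so
\begin{equation}\label{eq:ceiling}
 \var(\phi_{P+e})=\veff+B+\int_0^tE\{Q(s)-q(s)-e(s)\}^2\dd w(s).
\end{equation}
The best centred score is $e=Q-q$. When the gap is positive, this score closes
the fraction
\[
 R=A/(A+B)
\]
of it, and no linear combination of centred scores closes more.

\subsection{A short-lived excess hazard}
Consider an illness--death model in which everyone starts in state $0$. The
$0\to1$ hazard is $1$ and the $0\to2$ hazard is $\gamma\ge0$. After a duration
$u$ in state $1$, the $1\to2$ hazard is $\gamma+\kappa(u)$. The excess hazard
$\kappa$ could represent the early mortality that follows an operation.

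\begin{proposition}\label{prop:example}
Let $k=1$ or $2$. There are $c,\eps_0>0$, depending only on $G$, $t$ and
$\gamma$, with the following property. If $\kappa$ is bounded and nonnegative,
vanishes outside $[0,\eps]$ with $\eps\le\eps_0$, and has integral
$\theta\in(0,1]$, then
\[
 A\le w(t)\,\eps\theta^2,\qquad B\ge c\,\theta^2,\qquad
 R\le w(t)\,\eps/c.
\]
\end{proposition}

Appendix~\ref{app:example} contains the proof. The history is informative only
for the few subjects who entered state $1$ within the last $\eps$. The
surrogate, however, spreads their excess risk over all occupants of the state,
and so mispredicts for the long-term occupants as well.

Two cases are of interest. With $\theta=1$, the gap stays bounded away from zero
as $\eps\to0$, while the gain from the best centred score tends to zero. This
requires intensities that grow without bound. With $\kappa(u)=I(u\le\eps)$, all
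the processes belong to the single class $\cP(1+\gamma,2)$, and
\begin{equation}\label{eq:orders}
 A\le w(t)\eps^3,\qquad B\ge c\eps^2.
\end{equation}
Thus $B$ can be of order $A^{2/3}$ with bounded intensities. The next section
shows that it cannot be of larger order.

\section{Sharp comparison of the two components}
\subsection{Upper bounds on the Markov error}

\begin{theorem}\label{thm:upper}
Let $Y\in\cP(\lambda,\nu)$ and $h_s=\lambda\int_s^tA_u\dd u$. For every
$s\in[0,t]$,
\begin{equation}\label{eq:pointwise}
 B_s^3\le9\nu h_s^2,\qquad A_s+B_s\le h_s+2(h_sV_s)^{1/2}.
\end{equation}
Consequently,
\begin{align}
 B^3&\le9\nu\,w(t)\,(\lambda\tau A)^2,\label{eq:cubic}\\
 (V+A+B)^{1/2}&\le V^{1/2}+(\lambda\tau A)^{1/2}.\label{eq:triangle}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:upper} and has two steps. The first bounds
$B_s$ by the expected sum of $(Q-q)^2$ over the transition times after $s$. The
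second passes from transition times to all times, at which $A$ is measured.
Between transitions, $Q$ moves at speed at most $\lambda$. This suggests the
inequality
\[
 |g(0)|^3\le3\lambda\int_0^\infty g(u)^2\dd u\qquad(|g'|\le\lambda),
\]
an elementary case of the type studied by \citet{nagy1941}. It does not apply to
$Q-q$, because a subject may leave its state early and because $q$ can move
arbitrarily fast when a nearly empty state is filling. We instead follow pairs
of independent subjects in the same state, which eliminates $q$. Their
disagreement is measured by a function that is cubic near zero and quadratic
away from zero. With this choice, neither entries nor exits cause any loss in
the constant.

\subsection{Interpretation and implications}
First, $A=0$ forces $B=0$. With bounded intensities, therefore, some centred
score improves on the Aalen--Johansen estimator whenever it is inefficient.

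Second, Theorem~\ref{thm:upper} says how large this improvement must be. If the
gap $\Gamma=A+B$ is positive, then
\begin{equation}\label{eq:fraction}
 R^2\ge\frac{(1-R)^3\,\Gamma}{9\nu\,w(t)(\lambda\tau)^2},\qquad
 R\ge\frac1{4\lambda\tau}\left(1-\frac{\veff}{\vAJ}\right).
\end{equation}
The first inequality restates \eqref{eq:cubic}. The second follows from
\eqref{eq:triangle}, since
$\lambda\tau A\ge\Gamma^2/\{4(V+\Gamma)\}$ and $V+\Gamma\le\vAJ$. For fixed
$\lambda$ and $\nu$, the best centred score thus gains at least a multiple of
$\Gamma^{3/2}$. In the example \eqref{eq:orders}, inequality \eqref{eq:cubic}
shows that $A$ and $\Gamma$ have exact orders $\eps^3$ and $\eps^2$. The power
$3/2$ is therefore optimal.

Third, \eqref{eq:pointwise} does not involve censoring, and it has a separate
use. The Aalen--Johansen estimator of a transition probability converges to
$P_{jk}(s,t)$, and is generally inconsistent for non-Markov processes
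\citep{putter2018}. Its squared asymptotic bias, averaged over the state at $s$,
is $B_s$, so \eqref{eq:pointwise} bounds that bias.

\subsection{Matching lower bounds}
The suprema below include the choice of the target state $k$.

\begin{theorem}\label{thm:lower}
Fix $G$ and $t$.
\begin{itemize}
\item[(i)] Suppose that $\tau=w(t)/w'(t)$, as holds for exponential censoring.
For every $\nu>0$,
\[
 \sup_{\lambda>0}\ \sup_{Y\in\cP(\lambda,\nu):\,A>0}\
 \frac{B^3}{\nu\,w(t)(\lambda\tau A)^2}=9 .
\]
If $\nu$ also varies, the value $9$ is approached by three-state illness--death
processes.
\item[(ii)] Without that condition on $\tau$, there are $c_1,c_2>0$, depending
only on $G$ and $t$, such that for all $1\le\nu\le\lambda t/4$ and $x>0$,
\[
 c_1\le
 \frac{\sup\{B:Y\in\cP(\lambda,\nu),\ \lambda A\le x\}}
      {\min(\nu^{1/3}x^{2/3},\ x^{1/2},\ 1)}\le c_2 .
\]
\end{itemize}
\end{theorem}

Appendix~\ref{app:lower} gives the proof. The extremal processes have a simple
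description. The state is a list of pending operations, and each operation is
followed by a brief period at risk of death. The surrogate cannot distinguish a
subject who has just had an operation from one who never needed it. It therefore
charges both with the risk, and these errors accumulate over the list.

By (ii), the two-thirds law describes the worst case for $\lambda A\le\nu^{-2}$,
and the square-root law does so for $\nu^{-2}\le\lambda A\le1$. The restriction
$\nu\le\lambda t/4$ costs only a constant, as the class does not grow beyond
$\nu=\lambda t$. The examples with large $\nu$ use many states. We have not
determined the best dependence on $\nu$ for a fixed transition diagram with
cycles.

\section{Removing the Markov error}
The term $B$ is a limit of centred scores, and it can be removed by other means.
The construction below uses standard ingredients: augmentation by a regression
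of weighted outcomes \citep{vdl2003,maltzahn2026}, landmarking on the current
state \citep{putter2018}, and sample splitting \citep{schick1986}. It attains
the current-state influence function $\phi_q$ of
\citet[Proposition~3]{mao2026}.

Split the sample into two halves. Within each half, compute the Kaplan--Meier
estimator $\widehat G$, the Aalen--Johansen transition probabilities
$\widehat P_{jk}(s,t)$, the weights
$W_i=I(C_i\ge D_i\wedge t)/\widehat G\{(D_i\wedge t)-\}$, and
\[
 \widehat d_j(s)=
 \frac{\sum_iW_iI\{Y_i(s-)=j\}Z_i}{\sum_iW_iI\{Y_i(s-)=j\}}
 -\widehat P_{jk}(s,t),
\]
with $0/0=0$. Give subject $i$ the score $\widehat d_{Y_i(s-)}(s)$ computed from
the other half. Subtract the average of this score over \emph{all} subjects at
risk in its own half, whatever their states, and divide by $\widehat G(s-)$ from
its own half. Call the result $u_i(s)$, and let
\[
 \widehat U=n^{-1}\sum_{i=1}^nI(C_i<D_i\wedge t)\,u_i(C_i).
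\]

\begin{proposition}\label{prop:remove}
Let $Y\in\cP(\lambda,\nu)$ and $\pr(D>t)>0$. If $\widetilde p$ is asymptotically
linear with influence function $\phi_{P+e}$ for a centred score $e$, then
$\widetilde p+\widehat U$ is asymptotically linear with influence function
$\phi_{q+e}$. Its asymptotic variance is less than that of $\widetilde p$ by
exactly $B$.
\end{proposition}

The proof is in Appendix~\ref{app:remove}. The correction can be added to the
Aalen--Johansen estimator or to its least-squares augmentation. In the setting
of Proposition~\ref{prop:example}, $\widehat p+\widehat U$ closes a fraction
$1-O(\eps)$ of the gap, whereas the best centred score closes a fraction
$O(\eps)$. These comparisons concern asymptotic variances at a fixed law, and we
make no finite-sample claim.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theHequation}{A\arabic{equation}}
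\begin{center}
{\Large\bfseries Appendix}
\end{center}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
Let $\delta=1-\ee^{-\theta}$, so that $\theta/2\le\delta\le\theta$ and
$1-\delta\ge\ee^{-1}$. Let $F(s)=1-\ee^{-s}$. The hazard $\gamma$ acts as an
independent exponential time of death. Hence $p_1(s)=\ee^{-\gamma s}y(s)$, where
$y(s)$ is the occupation probability of state $1$ when $\gamma=0$, and
\[
 \ee^{-1}F(s)\le y(s)\le F(s).
\]

Call a subject recent at $s$ if it is in state $1$ and entered it after
$s-\eps$. This event has probability at most $\eps\ee^{-\gamma s}$. Any other
occupant of state $1$ remains there until $t$ with probability
$\ee^{-\gamma(t-s)}$. For a recent subject, this probability is multiplied by a
factor in $[1-\delta,1]$. In states $0$ and $2$, $Q(s)$ is determined by the
state. A variance is at most the mean squared distance from any constant, so
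$A_s\le\eps\delta^2$ and $A\le w(t)\eps\theta^2$. The same facts give
\begin{equation}\label{eq:qlower}
 \pr\{Y(t)=1\mid Y(s)=1\}\ge
 \ee^{-\gamma(t-s)}\{1-\ee\,\eps\delta/F(s)\}.
\end{equation}

For $u\ge\eps$, the surrogate $1\to2$ rate is
\[
 \gamma+\frac1{y(u)}\int_0^\eps\ee^{-(u-v)}\kappa(v)
 \exp\Big\{-\int_0^v\kappa(r)\dd r\Big\}\dd v
 \ \ge\ \gamma+\delta\,\frac{F'(u)}{F(u)}.
\]
For $s\ge\eps$, the concavity of $x\mapsto x^\delta$ then gives
\begin{equation}\label{eq:Pupper}
 P_{11}(s,t)\le\ee^{-\gamma(t-s)}\{F(s)/F(t)\}^{\delta}
 \le\ee^{-\gamma(t-s)}[1-\delta\{1-F(s)/F(t)\}].
\end{equation}
From state $1$, the probabilities of being in states $1$ and $2$ at $t$ sum to
one under both laws. Thus, for either target, \eqref{eq:qlower} and
\eqref{eq:Pupper} show that on $\{Y(s)=1\}$, with $\eps\le t/3\le s\le2t/3$,
\[
 |q(s)-P(s)|\ge\delta\,\ee^{-\gamma(t-s)}
 \left\{1-\frac{F(2t/3)}{F(t)}-\frac{\ee\,\eps}{F(t/3)}\right\}.
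\]
Choose $\eps_0\le t/3$ so that the expression in braces is positive at
$\eps=\eps_0$. On $[t/3,2t/3]$ we have $p_1(s)\ge\ee^{-\gamma t-1}F(t/3)$.
Squaring and integrating over this interval gives $B\ge c\theta^2$. Finally,
$R\le A/B$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Preliminaries}
We suppress the time argument when no confusion can arise. Time derivatives hold
almost everywhere.

The filtration $\mathcal H$ is generated by $Y(0)$ and the $N_l$. By the
representation theorem for point processes \citep[Chapter~III]{bremaud1981},
every right-continuous $\mathcal H$-martingale is its initial value plus a sum
of predictable integrals with respect to the compensated $N_l$. Hence there are
predictable processes $Q_l$ with
\[
 \mathrm dQ(s)=\sum_l\{Q_l(s)-Q(s-)\}\{\mathrm dN_l(s)-\alpha_l(s)\dd s\}.
\]
At an entry into $l$, $Q_l(s)=Q(s)\in[0,1]$. The predictable set
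$\{Q_l\notin[0,1]\}$ therefore carries no jumps of $N_l$ and is null for its
compensator, so we may take $Q_l\in[0,1]$ everywhere. Between transitions, $Q$
has derivative $b=\sum_l\alpha_l(Q-Q_l)$. With $v=\sum_l\alpha_l(Q_l-Q)^2$,
\begin{equation}\label{eq:drift}
 -\lambda(1-Q)\le b\le\lambda Q,\qquad b^2\le\lambda v,\qquad
 \int_s^tE\{v(u)\}\dd u=V_s .
\end{equation}
The second relation is the Cauchy--Schwarz inequality. The third is the
martingale isometry, as $Q(t)=Z$.

For $j\ne l$, let $f_{jl}(s)=E[I\{Y(s-)=j\}\alpha_l(s)]$, and put $f_{jj}=0$.
The surrogate rates are $f_{jl}/p_j$, taken as zero when $p_j=0$. We have
\begin{equation}\label{eq:forward}
 p_j'=\sum_l(f_{lj}-f_{jl})=E(\alpha_j)-E\{I(Y=j)\alpha\}\ge-\lambda p_j .
\end{equation}
Once positive, $p_j$ therefore stays positive. On the initial interval where
$p_j=0$, if there is one, \eqref{eq:forward} shows that all flows into and out
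of $j$ vanish almost everywhere. We omit such states from the sums below.

Each of the functions $B_s$ and $\Phi_s$ differentiated below is a sum of terms
of the form $p_j$ times a bounded function that is locally Lipschitz on
$\{p_j>0\}$. It is thus continuous on $[0,t]$, and locally Lipschitz away from
the finitely many times at which a state first becomes occupied. An integrable
lower bound on its derivative can consequently be integrated over any
subinterval of $[0,t]$.

\subsection{The Markov error is created at transitions}
Let $q_j(s)=E\{Z\mid Y(s)=j\}$, $P_j(s)=P_{jk}(s,t)$ and $d_j=q_j-P_j$, so that
$B_s=\sum_jp_jd_j^2$. Define $\eta_{jl}$ and $J_s$ by
\[
 f_{jl}\eta_{jl}=E\{I(Y=j)\alpha_l(Q_l-q_l)\},\qquad
 J_s=\sum_lE\{\alpha_l(Q_l-q_l)^2\},
\]
with $\eta_{jl}=0$ if $f_{jl}=0$. By the Cauchy--Schwarz inequality,
$\sum_{j,l}f_{jl}\eta_{jl}^2\le J_s$.

Let $N_{jl}$ count the $j\to l$ transitions. Conditioning at its successive jump
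times gives
\[
 E\{ZN_{jl}(s)\}=E\int_0^sQ_l(u)\dd N_{jl}(u)
 =\int_0^sf_{jl}\,(q_l+\eta_{jl})\dd u .
\]
Since $p_jq_j=E\{ZI(Y=j)\}$, it follows that
\[
 (p_jq_j)'=\sum_l\{f_{lj}(q_j+\eta_{lj})-f_{jl}(q_l+\eta_{jl})\}.
\]
The backward equation $p_jP_j'=-\sum_lf_{jl}(P_l-P_j)$ and \eqref{eq:forward}
give
\begin{equation}\label{eq:pP}
 (p_jP_j)'=\sum_l(f_{lj}P_j-f_{jl}P_l).
\end{equation}
Summing \eqref{eq:pP} over $j$ recovers the known identity $E\{P(s)\}=p$, which
we use later. Subtracting \eqref{eq:pP} from the preceding display, we obtain
$(p_jd_j)'=\sum_l\{f_{lj}(d_j+\eta_{lj})-f_{jl}(d_l+\eta_{jl})\}$. Therefore
\begin{equation}\label{eq:Bprime}
\begin{split}
 B_s'&=\sum_j\{2d_j(p_jd_j)'-d_j^2p_j'\}\\
 &=\sum_{j,l}f_{jl}\{2(d_l-d_j)(d_l+\eta_{jl})-(d_l^2-d_j^2)\}\\
 &=\sum_{j,l}f_{jl}\{(d_l-d_j+\eta_{jl})^2-\eta_{jl}^2\}\ \ge\ -J_s .
\end{split}
\end{equation}

\subsection{Pairs of subjects in the same state}
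Let $(Y^*,Q^*,b^*)$ be an independent copy of $(Y,Q,b)$, and write $z=Q-Q^*$.
Let $E_j$ denote expectation given $Y(s)=Y^*(s)=j$. For an even, continuously
differentiable $\psi$ with $\psi(0)=0$, define
\[
 \Phi_s=\frac12\sum_jp_jE_j\psi(z),\qquad
 (T_j\psi)(x)=E_j\psi(x-Q^*)-\frac12E_j\psi(z).
\]
Here $T_j\psi$ is a nonrandom function of $x$ and is linear in $\psi$. Since
$Q(t)$ is determined by $Y(t)$, we have $\Phi_t=0$. We claim that
\begin{equation}\label{eq:pair}
 \Phi_s'=\sum_j\Big[
 \underbrace{E\{\alpha_j(T_j\psi)(Q_j)\}}_{\text{Entry}}
 +\underbrace{\tfrac12p_jE_j\{\psi'(z)(b-b^*)\}}_{\text{Drift}}
 -\underbrace{p_jE_j\{\alpha\,(T_j\psi)(Q)\}}_{\text{Exit}}\Big].
\end{equation}

To see this, let $F_j=E\{I(Y=Y^*=j)\psi(z)\}=p_j^2E_j\psi(z)$ and
$\psi_j(x)=E_j\psi(x-Q^*)$. The two subjects keep their intensities in the joint
filtration, and almost surely they have no common transition time. The process
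$I(Y=Y^*=j)\psi(z)$ changes continuously while both are in $j$, and jumps when
one of them enters or leaves $j$. Replacing the jumps by their compensators and
using symmetry gives
\[
 F_j'=2p_jE\{\alpha_j\psi_j(Q_j)\}+p_j^2E_j\{\psi'(z)(b-b^*)\}
      -2p_j^2E_j\{\alpha\psi_j(Q)\}.
\]
The $j$th term of $\Phi_s$ is $F_j/(2p_j)$, whose derivative is
$F_j'/(2p_j)-\frac12p_j'E_j\psi(z)$. Substituting
$p_j'=E(\alpha_j)-p_jE_j(\alpha)$ proves \eqref{eq:pair}.

Because $E_j(z^2)=2\var(Q\mid Y=j)$, the quadratic case is
\begin{equation}\label{eq:square}
 \psi(z)=z^2:\qquad\Phi_s=A_s,\qquad(T_j\psi)(x)=(x-q_j)^2 .
\end{equation}

\subsection{The two-thirds bound}
For $a>0$, take
\[
 \psi(z)=\begin{cases}2|z|^3/(3a),&|z|\le a,\\ z^2-a^2/3,&|z|>a.\end{cases}
\]
This function is nonnegative and continuously differentiable, and
\begin{equation}\label{eq:psi}
 0\le z^2-\psi(z)\le a^2/3,\qquad|\psi'(z)|\le2z^2/a,\qquad
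 z\psi'(z)\ge2\psi(z).
\end{equation}
By the first property, \eqref{eq:square} and the linearity of $T_j$, we have
$(T_j\psi)(x)\ge(x-q_j)^2-a^2/3$. The entry terms in \eqref{eq:pair} therefore
sum to at least $J_s-a^2E(\alpha)/3$.

If $z>0$, then \eqref{eq:drift} gives
$b-b^*\ge-\lambda(1-Q)-\lambda Q^*=-\lambda(1-z)$. Exchanging the subjects when
$z<0$, we find in all cases that
\[
 \psi'(z)(b-b^*)\ge-\lambda|\psi'(z)|(1-|z|).
\]
As $\psi\ge0$, the exit term for state $j$ is at most $\lambda p_jE_j\psi(z)$.
By the last two properties in \eqref{eq:psi}, the drift term minus the exit term
is at least
\[
 -\lambda p_jE_j\{\tfrac12|\psi'(z)|-\tfrac12z\psi'(z)+\psi(z)\}
 \ge-\frac\lambda a\,p_jE_j(z^2).
\]
These lower bounds sum to $-2\lambda A_s/a$. Adding \eqref{eq:Bprime} cancels
$J_s$ and leaves
\[
 (B_s+\Phi_s)'\ge-\frac{a^2}3E\{\alpha(s)\}-\frac{2\lambda}aA_s .
\]
Integrate over $[s,t]$, using $B_t=\Phi_t=0$, $\Phi_s\ge0$ and
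$\int_0^tE\{\alpha(u)\}\dd u\le\nu$. This yields
\[
 B_s\le\frac{\nu a^2}3+\frac{2h_s}a\qquad(a>0).
\]
If $h_s>0$, take $a^3=3h_s/\nu$; otherwise let $a\to0$. In both cases
$B_s\le\nu^{1/3}(3h_s)^{2/3}$, the first inequality in \eqref{eq:pointwise}.

By Fubini's theorem and the definition of $\tau$,
\begin{equation}\label{eq:fubini}
 \int_0^th_s\dd w(s)=\lambda\int_0^tA_u\,w(u)\dd u\le\lambda\tau A .
\end{equation}
H\"older's inequality now gives
$B\le(9\nu)^{1/3}w(t)^{1/3}(\lambda\tau A)^{2/3}$, which is \eqref{eq:cubic}.

\subsection{The square-root bound}
Take $\psi(z)=z^2$ in \eqref{eq:pair}. By \eqref{eq:square} and
\eqref{eq:drift},
\[
 A_s'=J_s+2E\{(Q-q)b\}-E\{\alpha(Q-q)^2\}
 \ge J_s-2\{\lambda A_sE(v)\}^{1/2}-\lambda A_s .
\]
Add \eqref{eq:Bprime} and integrate over $[s,t]$. The Cauchy--Schwarz inequality
and the last relation in \eqref{eq:drift} give
$A_s+B_s\le h_s+2(h_sV_s)^{1/2}$. Integrating with respect to $w$ and using
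\eqref{eq:fubini}, we obtain
\begin{equation}\label{eq:root}
 A+B\le\lambda\tau A+2(\lambda\tau AV)^{1/2}.
\end{equation}
Adding $V$ to both sides and taking square roots proves \eqref{eq:triangle}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Construction}
Fix an integer $L\ge1$ and numbers $\rho\in(0,1/2]$, $\ell\ge1$ and
$\eps\in(0,1]$, such that $s_0=t-L(\ell+1)/\lambda>0$. The living states are the
vectors $\xi\in\{0,1\}^L$. There is one further state, death, which is the
target. Initially the coordinates $\xi_i$ are independent Bernoulli variables
with mean $\rho$.

Divide $(s_0,t]$ into $L$ slots of length $(\ell+1)/\lambda$. During the first
$\ell/\lambda$ time units of slot $i$, a living subject with $\xi_i=1$ switches
that coordinate to $0$ at rate $\lambda$. During a window of length
$\eps/\lambda$ after the switch, it dies at rate $\lambda$. No other transitions
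occur. Every window ends within its own slot, and the total intensity is at most
$\lambda$. The expected number of transitions is at most $L\rho(1+\eps)$. For
$L=1$ this is an illness--death process in which some subjects are ill at time
zero.

Let $\pi=1-\ee^{-\ell}$ and $\delta=1-\ee^{-\eps}$, and let $\bar w$ be the
maximum of $w'$ on $[s_0,t]$. We show that
\begin{equation}\label{eq:construction}
 \lambda A\le\tfrac13\bar wL\rho\eps^3,\qquad
 B\ge w(s_0)\,L\rho(1-\rho)\pi^2\delta^2(1-\rho\eps)^{2L}.
\end{equation}

At any time, the occupants of a state who are not in a window share the same
value of $Q$. If a subject has $u/\lambda$ of its window left, its $Q$ differs
from that value by at most $1-\ee^{-u}\le u$. The expected number of windows is
at most $L\rho$. Hence $A_s=0$ for $s\le s_0$, and
\[
 \int_{s_0}^tA_s\dd s\le\frac{L\rho}\lambda\int_0^\eps u^2\dd u .
\]
This proves the first inequality in \eqref{eq:construction}.

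For the second, consider first a single slot. Let $S(x)$ and $\widetilde S(x)$
be the true and surrogate probabilities of surviving it from coordinate value
$x$. Then $S(0)=1$ and $S(1)=1-\pi\delta$. The identity $E\{P(s)\}=p$ shows that
$S(\xi_1)$ and $\widetilde S(\xi_1)$ have the same mean, $\mu=1-\rho\pi\delta$.
All deaths occur from coordinate value $0$, and death is the only exit from that
value. Its surrogate death rate is the density of death divided by the
probability of being alive with value $0$, which is at least the marginal hazard
of death. Consequently $\widetilde S(0)\le\mu$, and
$S(0)-\widetilde S(0)\ge\rho\pi\delta$. A function of $\xi_1$ with mean zero and
value $y$ at $0$ has second moment $y^2(1-\rho)/\rho$. Thus
\begin{equation}\label{eq:oneslot}
 E\{S(\xi_1)-\widetilde S(\xi_1)\}^2\ge\rho(1-\rho)\pi^2\delta^2 .
\end{equation}

Now take $L$ slots. At the start of slot $i$, the initial value $\xi_i$ is
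independent of survival so far and of the other coordinates jointly. The
dynamics within the slot involve only coordinate $i$. The occupation probability
of a living state and the flows out of it therefore equal their single-slot
values multiplied by a common positive factor. That factor cancels from the
surrogate rates. It follows that, for $s\le s_0$,
\[
 P(s)-q(s)=\prod_{i=1}^LS(\xi_i)-\prod_{i=1}^L\widetilde S(\xi_i).
\]
This variable has mean zero, and its conditional mean given $\xi_i$ is
$\mu^{L-1}\{S(\xi_i)-\widetilde S(\xi_i)\}$. Mean-zero functions of different
coordinates are orthogonal. By Bessel's inequality and \eqref{eq:oneslot},
\[
 B_s\ge L\mu^{2L-2}\rho(1-\rho)\pi^2\delta^2\qquad(s\le s_0).
\]
Since $\mu\ge1-\rho\eps$, integration over $[0,s_0]$ completes the proof of
\eqref{eq:construction}.

\subsection{The constant}
Given $\nu$, choose $L\ge2\nu$ and $\rho=\nu/\{L(1+\eps)\}$. The process then
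belongs to $\cP(\lambda,\nu)$. It has $B>0$, and hence $A>0$ by
Theorem~\ref{thm:upper}. By \eqref{eq:construction},
\[
 \frac{B^3}{\nu\,w(t)(\lambda\tau A)^2}\ge
 9\cdot\frac{(\delta/\eps)^6(1-\rho\eps)^{6L}}{1+\eps}\cdot
 \frac{w(s_0)^3}{w(t)\tau^2\bar w^2}\cdot\pi^6(1-\nu/L)^3 .
\]
Let $\eps\to0$, so that the first fraction tends to one. Next let
$\lambda\to\infty$. Then $s_0\to t$, and the second fraction tends to
$\{w(t)/(\tau w'(t))\}^2=1$. Finally, let $\ell\to\infty$ and $\nu/L\to0$. The
last limit can be taken with $\nu$ fixed and $L\to\infty$, or with $L=1$ and
$\nu\to0$. Together with \eqref{eq:cubic}, this proves (i).

\subsection{The two regimes}
Suppose that $\lambda A\le x$. By \eqref{eq:cubic}, $B$ is at most a constant
times $\nu^{1/3}x^{2/3}$. If $x\le1$, then \eqref{eq:root} and $V\le w(t)/4$
give $B\le[\tau+\{\tau w(t)\}^{1/2}]x^{1/2}$. In every case $B\le w(t)$. These
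three facts give the upper bound in (ii).

For the lower bound, take $\rho=1/2$ and $\ell=1$, and suppose that $L\le\nu$
and $L\eps\le1$. Then $s_0\ge t/2$ and the process belongs to
$\cP(\lambda,\nu)$. Moreover, $\delta\ge\eps/2$ and
$(1-\eps/2)^{2L}\ge(1-L\eps/2)^2\ge1/4$. By \eqref{eq:construction}, there are
$c_3,c_4>0$, depending only on $G$ and $t$, such that
\[
 \lambda A\le c_3L\eps^3,\qquad B\ge c_4L\eps^2 .
\]
Put $y=x/c_3$. If $y\le\nu^{-2}$, choose $L=\lfloor\nu\rfloor$ and
$\eps=(y/\nu)^{1/3}$. Then $L\eps^2\ge\nu^{1/3}y^{2/3}/2$. If $y>\nu^{-2}$,
choose $\eps=\min(y^{1/2},1)$ and $L=\lfloor1/\eps\rfloor$. Then
$L\eps^2\ge\min(y^{1/2},1)/2$. Both choices satisfy $1\le L\le\nu$, $L\eps\le1$
and $L\eps^3\le y$, so that $\lambda A\le x$. Replacing $y$ by $x$ in the
resulting bounds changes only the constant, which proves (ii).

\section{Proof of Proposition~\ref{prop:remove}}\label{app:remove}
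Fix one half of the sample, and include the other half in the initial
$\sigma$-field of the observed filtration. Sums over $i$ refer to the fixed
half. The $u_i(s)$ are predictable and sum to zero over the risk set, so the
compensators cancel:
\[
 \sum_iI(C_i<D_i\wedge t)u_i(C_i)=\sum_i\int_0^tu_i(s)\dd M_i^C(s).
\]
With $d_j=q_j-P_j$ as before, consider the martingale
$n^{-1/2}\sum_i\int\{u_i(s)-d_{Y_i(s-)}(s)/G(s)\}\dd M_i^C(s)$. Its predictable
variation at $t$ is
\begin{equation}\label{eq:variation}
 \int_0^tn^{-1}\sum_iI(X_i\ge s)
 \left\{u_i(s)-\frac{d_{Y_i(s-)}(s)}{G(s)}\right\}^2\lambda_C(s)\dd s .
\end{equation}

Since $\pr(X>t)>0$, the estimator $\widehat G$ is uniformly consistent on
$[0,t]$. Also, $\widehat P_{jk}(s,t)\to P_{jk}(s,t)$ in probability
\citep[Appendix~C.1]{mao2026}. By the law of large numbers,
$\widehat d_j(s)\to d_j(s)$ in probability whenever $p_j(s)>0$, and the other
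states are almost surely empty at $s$. The average subtracted in $u_i(s)$
converges to $E\{q(s)-P(s)\mid D\ge s\}$. This limit is zero, because $q(s)$ and
$P(s)$ both have mean $p$ and agree after absorption.

The integrand in \eqref{eq:variation} thus tends to zero in probability at each
$s>0$. As $|\widehat d_j|\le1$, it is bounded by a constant on the event
$\{\widehat G(t-)\ge G(t)/2\}$, whose probability tends to one. Bounded
convergence shows that \eqref{eq:variation} tends to zero in probability. By
Lenglart's inequality \citep[Section~II.5]{andersen1993}, so does the
martingale. Adding the two halves, we obtain
\[
 \widehat U=n^{-1}\sum_{i=1}^n\int_0^t
 \frac{d_{Y_i(s-)}(s)}{G(s)}\dd M_i^C(s)+o_p(n^{-1/2}).
\]
By \eqref{eq:phi}, adding $\widehat U$ changes the influence function from
$\phi_{P+e}$ to $\phi_{q+e}$. The orthogonality used for \eqref{eq:ceiling}
gives $\var(\phi_{P+e})-\var(\phi_{q+e})=B$.

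\end{document}
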